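# How Many Observations Does a Counterfactual Need? Nearly Tight Bounds for Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Galhotra and Halpern showed that if the table entries of a causal Bayesian network are treated as independent, then counterfactual probabilities can be computed from the observational distribution. We ask how many observations this takes when the graph is known, all variables are observed, and the tables have $s$ entries in total.

We construct networks with binary variables, at most two parents per variable, and a randomized treatment, in which $\Omega(s/\log s)$ observations are needed to tell whether the probability of necessity is 0 or 1. In the same networks, $O(\log s)$ experiments that intervene on many variables at once suffice.

The lower bound is tight. Under an overlap assumption with constant $\kappa$, for every network and formula, $O(\kappa s/(\epsilon\log s))$ observations distinguish probability 0 from probability at least $\epsilon$. Under the same assumption, we give a polynomial-time estimator whose error with $m$ observations is $O\big(\kappa s(\log\log s)^2/(m\log s)+\sqrt{\kappa/m}\big)$. In the worst case, this is optimal up to the factor $(\log\log s)^2$.

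## 1 Introduction

Many causal questions concern individuals. A patient took a drug and recovered; would she have recovered without it? The probability that she would not is the *probability of necessity* (Pearl 2000). In general, a causal Bayesian network (CBN) only bounds such probabilities (Balke and Pearl 1994; Tian and Pearl 2000).

Galhotra and Halpern (2024) obtain unique values by assuming that the responses of the variables to the different settings of their parents are mutually independent. (Beckers (2025) develops a related semantics.) The probability of every formula then becomes a polynomial in the entries of the conditional probability tables (cpts). They conclude that counterfactual probabilities can be estimated from observational data, with no need for experiments. They count the conditional probabilities that appear in their expressions, but do not say how much data is required.

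One might hope that little is required. We want only one number, and if the treatment is randomized, its average effect can be estimated from a number of observations that does not depend on the network. We show that counterfactuals behave quite differently. Throughout, the graph is known, all variables are observed, and $s$ is the total number of cpt entries.

1. **Almost linearly many observations are necessary** (Theorem 3.2). Telling whether the probability of necessity is 0 or $\epsilon$ can take $\Omega(s/(\epsilon\log s))$ observations, even for $\epsilon=1$. This holds with binary variables, in-degree two, a fair-coin treatment, and known distributions for all roots. For fixed $\epsilon$, $O(\log s)$ experiments on many variables at once suffice in these networks. So doing without experiments can increase the amount of data exponentially.

2. **This is exactly the cost of testing** (Theorem 4.1). Suppose that the interventions in a formula satisfy an overlap (positivity) condition with constant $\kappa$. Then $O(\kappa s/(\epsilon\log s))$ observations distinguish probability 0 from probability at least $\epsilon$, whatever the graph and the formula. The dependence on $s$, $\epsilon$, and $\kappa$ is optimal.

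3. **Estimation costs little more** (Theorem 5.1). Under the same condition, a polynomial-time estimator comes within a factor $O((\log\log s)^2)$ of the best possible worst-case error. In particular, for fixed $\kappa$ and fixed accuracy, $o(s)$ observations suffice. We do not know whether the factor $(\log\log s)^2$ can be removed.

The closest earlier work concerns the average treatment effect in a network with three variables: a confounder with $d$ values, a treatment, and an outcome. Zeng, Balakrishnan, Han, and Kennedy (2024) prove that the error with $m$ observations is at least of order $d/(m\log m)+1/\sqrt m$ when $d=O(m\log m)$. Tan and Syrgkanis (2026) report a matching estimator; see also Ma et al. (2021). These results follow the work on entropy and support size in which the sample size $d/\log d$ appears (Valiant and Valiant 2011; Wu and Yang 2016).

The lower bound of Zeng et al. relies on unknown treatment probabilities, and disappears under randomization. Ours survives randomization, needs no large cpt, and separates the values 0 and 1. Our upper bounds apply to arbitrary graphs and to formulas with any number of interventions. For networks of bounded in-degree, Bhattacharyya et al. (2020) learn an entire interventional distribution from a nearly linear number of observations. We know of no earlier estimator for general networks that uses $o(s)$.

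Section 2 gives the definitions. We prove the lower bound in Section 3, and then turn to testing in Section 4 and estimation in Section 5.

## 2 CBNs and Counterfactual Formulas

A CBN $M$ consists of a dag whose nodes are variables with finite ranges, together with a cpt for each variable. We fix a topological order of the variables.

A *row* is a pair $r=(Y,u)$, where $u$ is a setting of the parents of $Y$. The cpt for $Y$ associates with $r$ a distribution on the values of $Y$. A *conditional event* is a pair $(r,y)$, where $y$ is a value of $Y$. The *size* $s$ of $M$ is the number of conditional events, so there are at most $s$ rows.

A *state* $v$ assigns a value to each variable. It *visits* the row $r=(Y,u)$ if it gives the parents of $Y$ the values $u$. In that case it *exhibits* the conditional event $(r,v_Y)$.

A *complete combination of conditional events (ccce)* is a function $f$ that chooses a value $f(r)$ for each row $r$. In a *random ccce*, these values are drawn independently according to the cpts. A ccce $f$ and an intervention $I$ determine a state, which is computed in topological order. A variable set by $I$ gets the value that $I$ prescribes. Any other variable $Y$ gets the value $f(Y,u)$, where $u$ is the setting of its parents. Let $P_I$ be the distribution of this state for a random ccce. Let $P$ be the distribution for the empty intervention. *Observations* are independent states drawn from $P$.

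A *formula* $\psi$ is a Boolean combination of expressions $[I]\varphi$, where $\varphi$ is a Boolean combination of events $Y=y$, and $I$ may be empty. Let $I_1,\dots,I_k$ be the interventions in $\psi$. We call the corresponding states $v^1(f),\dots,v^k(f)$ the *worlds* of $f$. They determine whether $f$ satisfies $\psi$. In Galhotra and Halpern's semantics, $\Pr_M(\psi)$ is the probability that a random ccce satisfies $\psi$.

We evaluate $\psi$ by computing all its worlds together, one variable at a time. A row is *needed* if this computation consults it. If $r$ is needed, then some world exhibits $(r,f(r))$.

For binary variables $X$ and $Y$, the probabilities of necessity, of sufficiency, and of necessity and sufficiency are

$$
\begin{aligned}
\mathrm{PN}&={\Pr}_M\big([X\gets0](Y=0)\mid X=1\wedge Y=1\big),\\
\mathrm{PS}&={\Pr}_M\big([X\gets1](Y=1)\mid X=0\wedge Y=0\big),\\
\mathrm{PNS}&={\Pr}_M\big([X\gets1](Y=1)\wedge[X\gets0](Y=0)\big).
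\end{aligned}
$$

No uniform bound on the amount of data is possible if the treatment of interest can be arbitrarily unlikely. Our upper bounds therefore assume the following form of the usual positivity condition.

**Definition 2.1.** The formula $\psi$ has *overlap $\kappa$* in $M$ if $\sum_{j=1}^kP_{I_j}(v)\le\kappa P(v)$ for all states $v$.

Necessarily $\kappa\ge1$. If $\psi$ intervenes only on $X$, and every entry in the cpt for $X$ is at least $\beta$, then $\psi$ has overlap $1+1/\beta$. If $X$ is a fair coin, the formula defining PNS has overlap 2. We use overlap only through the following consequence: for every nonnegative function $g$ on states,

$$\mathbb E\sum_{j=1}^k g(v^j(f))\le\kappa\sum_vP(v)g(v).\tag{1}$$

We write $\ell=\ln s$. Implied constants are absolute. Terms written $o(1)$ tend to 0 as $s\to\infty$, uniformly in everything else. We use the Chernoff bounds for a variable $Z$ that is Poisson or a sum of independent indicators: $\Pr(Z\ge2\lambda)\le e^{-\lambda/3}$ if $\mathbb EZ\le\lambda$, and $\Pr(Z\le\lambda/2)\le e^{-\lambda/8}$ if $\mathbb EZ\ge\lambda$.

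## 3 Hiding a counterfactual from observation

### 3.1 The problem

A simple construction already hides the probability of necessity for a while.

**Example 3.1.** Let $X$ be a fair coin, let $W$ be uniform on $N$ values, and let $F$ be a randomly chosen Boolean function. If $Y=F(W)$, then $\mathrm{PN}=0$. If $Y=F(W)\oplus X$, then $\mathrm{PN}=1$. The two cases look the same until a treated and an untreated individual have the same value of $W$. By the birthday paradox, this happens after about $\sqrt N$ observations.

To get beyond $\sqrt s$, we need many more kinds of individuals than there are rows. We let each individual be a walk through a layered graph, and let the outcome be a sum over the edges of the walk. Treated and untreated individuals will share many edges. But the shared edges reveal nothing until they connect the first layer to the last. A similar connection between parity and percolation underlies the tolerance of surface codes to erasures (Stace, Barrett, and Doherty 2009).

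**Theorem 3.2.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and all $\epsilon\in(0,1]$, there are a dag on $n$ binary variables with in-degree at most 2, and two finite families $\mathcal M_0,\mathcal M_1$ of CBNs on this dag, with the following properties.*

*(a) The treatment $X$ is a root and a fair coin. The roots have the same cpts in all the networks, and all other cpts are deterministic.*

*(b) Every network in $\mathcal M_b$ has $\mathrm{PN}=\mathrm{PS}=b\epsilon$ and $\mathrm{PNS}=b\epsilon/2$.*

*(c) Let $Q_b$ be the distribution of $m$ observations from a network chosen uniformly from $\mathcal M_b$. If $m\le cn/(\epsilon\ln n)$, then the total variation distance between $Q_0$ and $Q_1$ is $O((\log n)/n)$.*

In these networks, $2n\le s\le8n$.

### 3.2 Constructing the networks

We use the expanders of Gabber and Galil (1981); see Hoory, Linial, and Wigderson (2006, Theorem 8.2). For every perfect square $N$, there is an 8-regular multigraph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$. Its sixth power has degree $q=2^{18}$. The transition matrix $B$ of this power is symmetric and stochastic, and

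$$\|B^d-J\|\le2^{-d}\quad\text{for all }d\ge0.\tag{2}$$

Here all entries of $J$ are $1/N$, and the norm is the operator norm.

Let $L$ be even and $N=2^L$. The graph $\Gamma$ has layers $0,\dots,L$, each a copy of the $N$ vertices. Each vertex in layer $t<L$ has $q$ edges to layer $t+1$, as prescribed by the expander. A *route* is a directed path from layer 0 to layer $L$. A uniformly random route uses each edge with probability $1/(qN)$.

Let $F$ assign a bit $F(e,x)$ to each edge $e$ and each $x\in\{0,1\}$. The network $M_F$ has the following variables.

- The roots are fair coins $X$ and $W$, a coin $U$ with $P(U=1)=\epsilon$, and fair coins that encode the start and the $L$ steps of a uniformly random route.
- For each pair $(e,x)$, the variable $D_{e,x}$ indicates that $U=1$, $X=x$, and the route uses $e$.
- The variable $Z_{e,x}$ has the single parent $D_{e,x}$, and equals $D_{e,x}\cdot F(e,x)$.
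- The outcome is $Y=W\oplus\bigoplus_{e,x}Z_{e,x}$.

All this can be computed with $O(qNL)$ variables of in-degree at most 2. First decode the start and the steps into indicators. Then, layer by layer, compute the indicator of each edge as an AND, and the indicator of each vertex as an OR of its $q$ incoming edges. Compute $Y$ by a chain of XORs. The dag does not depend on $F$.

Given $n$, take the largest even $L$ for which at most $n$ variables are used, and pad with isolated variables. Then $N=\Theta(n/\log n)$.

For $b\in\{0,1\}$, let $\mathcal F_b$ consist of the functions $F$ such that

$$\bigoplus_{e\in\omega}\big(F(e,0)\oplus F(e,1)\big)=b\quad\text{for every route }\omega.$$

The set $\mathcal F_0$ is a vector space over the field with two elements. The set $\mathcal F_1$ is a coset of it. (It is nonempty, since we can set $F(e,x)=1$ exactly when $x=1$ and $e$ leaves layer 0.) Let $\mathcal M_b=\{M_F:F\in\mathcal F_b\}$.

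Part (a) of the theorem is now clear. For (b), let $Y_x$ be the value of $Y$ under $X\gets x$. Then $Y_0\oplus Y_1=bU$. Because of $W$, each $Y_x$ is a fair coin independent of $(X,U)$. The stated values follow.

### 3.3 Proving that the families are indistinguishable

Say that a pair $(e,x)$ is *seen* if some observation has $D_{e,x}=1$. Say that an edge $e$ is *open* if both $(e,0)$ and $(e,1)$ are seen. These notions depend only on the observed values of the roots, whose distribution does not depend on $F$.

**Lemma 3.3.** *If $m\epsilon\le2N$, then with probability at least $1-1/N$, no path of open edges joins layer 0 to layer $L$, even if directions are ignored.*

**Proof:** If there is such a path, then there is an open undirected path $\gamma$ that starts in layer 0, has exactly $L$ edges, and repeats no vertex. There are at most $N(2q)^L$ candidates for $\gamma$. Fix one.

Suppose that $\gamma$ is open. For each $x$ and each $e\in\gamma$, choose an observation with $D_{e,x}=1$. Grouping the edges by the observation chosen gives two partitions of $\gamma$, one for each $x$. All the blocks of these two partitions belong to distinct observations. By the union bound, $\gamma$ is open with probability at most $S^2$, where

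$$S=\sum_{\pi}\ \prod_{E\in\pi}\frac{m\epsilon}2\Pr(\text{a random route contains }E)$$

and $\pi$ ranges over the partitions of the edges of $\gamma$.

Suppose that $e'$ ends at vertex $a$ of layer $t$, and $e$ starts at vertex $a'$ of layer $t'$. Let $G(e',e)=B^{t'-t}(a,a')/q$ if $t'\ge t$, and $G(e',e)=0$ otherwise. A block contributes to $S$ only if its edges $e_1,\dots,e_j$ can be listed in strictly increasing order of layer. By the Markov property, a random route then contains it with probability

$$\frac1{qN}\prod_{i=2}^jG(e_{i-1},e_i).$$

A partition into such blocks is determined by naming, for each edge, its predecessor in its block, if it has one. Using this and the AM–GM inequality, we get

$$S\le\prod_{e\in\gamma}\Big(\frac{m\epsilon}{2qN}+\sum_{e'\in\gamma}G(e',e)\Big)\le\Big(\frac1q+\frac1L\sum_{e',e\in\gamma}G(e',e)\Big)^L.$$

Let the vector $h_t$ count the edges of $\gamma$ that end at each vertex of layer $t$. Let $g_t$ count those that start there. Since $\gamma$ repeats no vertex, all these counts are at most 2. Hence $\sum_t\|h_t\|^2\le2L$ and $\sum_t\|g_t\|^2\le2L$. By (2) and the Cauchy–Schwarz inequality,

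$$q\sum_{e',e\in\gamma}G(e',e)=\sum_{d\ge0}\sum_th_t^{\top}B^dg_{t+d}\le\frac{L^2}N+\sum_{d\ge0}2^{-d}\cdot2L\le5L.$$

Thus $S\le(6/q)^L$. The probability that some candidate is open is at most

$$N(2q)^L(6/q)^{2L}=N(72/q)^L\le N4^{-L}=1/N.\qquad∎$$

**Proof of Theorem 3.2(c):** Choose $c$ so that $m\epsilon\le2N$. Fix observed values of the roots for which the conclusion of Lemma 3.3 holds. The observations are then a function of the values of $F$ on the seen pairs.

Let $C$ be the set of vertices that can be reached from layer 0 along open edges, ignoring directions. It contains layer 0 and is disjoint from layer $L$. An edge $e$ with exactly one endpoint in $C$ is not open, so we can choose one unseen pair $(e,x)$ for it. Let $F^*$ be the indicator of the chosen pairs.

Every route starts in $C$ and ends outside $C$, so it crosses the boundary of $C$ an odd number of times. Hence $F^*\in\mathcal F_1$. The map $F\mapsto F\oplus F^*$ is therefore a bijection from $\mathcal F_0$ to $\mathcal F_1$, and it leaves the observations unchanged. So $Q_0$ and $Q_1$ agree conditional on these values of the roots. Their distance is at most $1/N$. ∎

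### 3.4 Discussion

We make four remarks about the scope of the theorem.

First, it does not depend on accepting the independence of different rows of a cpt. All cpts other than those of the roots are deterministic, so the networks are ordinary functional causal models. Nor does the difficulty come from rows of probability zero. By continuity, we can move all entries slightly away from 0 and 1, changing the quantities in (b) and (c) as little as we like.

Second, the bound scales with overlap. For $\kappa\ge2$, add a root $U'$ with $P(U'=1)=2/\kappa$, use $U\wedge U'$ in place of $U$, and consider

$$[U'\gets1,X\gets1](Y=1)\wedge[U'\gets1,X\gets0](Y=0).$$

This formula has overlap $\kappa$ and probability $b\epsilon/2$. Lemma 3.3 now applies with $2\epsilon/\kappa$ in place of $\epsilon$, so $\Omega(\kappa s/(\epsilon\log s))$ observations are needed. Choosing $\epsilon$ as a function of $m$, we see that every estimator has, on some network of size at most $s$ and with probability at least $1/3$, error

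$$\Omega\Big(\min\Big\{1,\ \frac{\kappa s}{m\log s}+\sqrt{\frac\kappa m}\Big\}\Big).\tag{3}$$

The last term is the standard bound for estimating the bias of a coin. It arises for $[X\gets1](Y=1)$ in the network $X\to Y$ with $P(X=1)=1/\kappa$.

Third, Galhotra and Halpern's Theorem 5.2 expresses PN using only $Y$ and its parents when $Y$ is a child of $X$. This may seem to conflict with our theorem, since we could take the outcome to be $Y\oplus X$. But their expression can fail when $X$ affects the other parents of $Y$. If $X$ and $W$ are fair coins, $Z=X\oplus W$, and $Y=X\oplus Z$, it gives 1, although $Y=W$ and $\mathrm{PN}=0$.

Finally, experiments on $X$ alone do not help, since $X$ is already randomized. Experiments on the other variables help a great deal. Here an *experiment* is a single draw from $P_I$, for an intervention $I$ of our choice. The next result uses random covering designs, as in Acharya et al. (2018).

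**Proposition 3.4.** *Suppose that all variables are binary, can be intervened on, and have at most $d$ parents. Then $O(3^d\epsilon^{-2}\log(s/\epsilon))$ experiments suffice to estimate the probability of any given formula to within $\epsilon$, with probability at least $0.9$.*

**Proof:** In each experiment, independently for each variable, set it to 0, set it to 1, or leave it alone, each with probability $1/3$. The experiment *covers* the row $(Y,u)$ if it sets the parents of $Y$ to $u$ and leaves $Y$ alone.

A group of $\lceil3^{d+1}\ln(2s/\epsilon)\rceil$ experiments covers all rows with probability at least $1-\epsilon/2$. If it does, take the value for each row from the first experiment that covers it. This gives a random ccce, on which we evaluate the formula. Otherwise, record the value 0. Now average over $O(\epsilon^{-2})$ groups. ∎

## 4 Testing whether a counterfactual is possible

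There is a natural test of whether $\Pr_M(\psi)>0$. Say that the observations *witness* $\psi$ if there is a ccce $f$ satisfying $\psi$ such that, for each row $r$ that $f$ needs, some observation exhibits $(r,f(r))$. This test uses the optimal amount of data. We do not claim that it can be carried out efficiently.

**Theorem 4.1.** *If $\Pr_M(\psi)=0$, then almost surely the observations do not witness $\psi$. If $s$ is sufficiently large, $\psi$ has overlap $\kappa$, and $\Pr_M(\psi)\ge\epsilon$, then $m\ge32\kappa s/(\epsilon\ln s)$ observations witness $\psi$ with probability at least $0.9$.*

**Proof:** An exhibited conditional event has a positive cpt entry. So if $f$ is a witness, a random ccce agrees with $f$ on the needed rows with positive probability, and in that case it satisfies $\psi$. This proves the first claim.

For the second claim, let $\mu=16\kappa s/(\epsilon\ell)$. More observations can only help, so at a cost of $o(1)$ in probability we may use a Poisson($\mu$) number of them. The numbers of times that the different states are observed are then independent.

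Let $\theta=2\ell/\mu$, so that $\kappa s\theta=\epsilon\ell^2/8$. Call a conditional event *rare* if an observation exhibits it with probability less than $\theta$. With probability at least $1-1/s$, all conditional events that are not rare are exhibited.

Call a state *light* if it exhibits at most $\ell^2$ rare events. For a rare event $a$, let $p'(a)$ be the probability that an observation is light and exhibits $a$. For a ccce $f$, let $R(f)$ be the set of rare events $(r,f(r))$ such that $r$ is needed.

By (1) and Markov's inequality, a random ccce has a world that is not light with probability at most $\kappa s\theta/\ell^2=\epsilon/8$. Also by (1),

$$\Pr\big(\text{all worlds of }f\text{ are light and }a\in R(f)\big)\le\kappa p'(a).\tag{4}$$

Let $w(f)=\sum_{a\in R(f)}1/(\mu p'(a))$. By (4), the expectation of $w(f)$, restricted to the event that all worlds are light, is at most $\kappa s/\mu=\epsilon\ell/16$.

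Call $f$ *good* if it satisfies $\psi$, all its worlds are light, and $w(f)\le\ell/4$. A random ccce is good with probability at least $\epsilon-\epsilon/8-\epsilon/4\ge\epsilon/2$. Let $\nu$ be its distribution conditional on being good.

Let $E_f$ be the event that each $a\in R(f)$ is exhibited by a light observation. Harris's (1960) inequality says that increasing events determined by independent variables are positively correlated. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)\ge e^{-1/\lambda}$, for good $f$ we get

$$\Pr(E_f)\ge\prod_{a\in R(f)}\big(1-e^{-\mu p'(a)}\big)\ge e^{-w(f)}\ge s^{-1/4}.$$

Thus $Z=\sum_f\nu(f)\mathbf 1_{E_f}$ has mean at least $s^{-1/4}$.

We next bound its variance. The event $E_f$ depends only on the counts of the states in $S_f$, the set of light states that exhibit some member of $R(f)$. Given the counts of the states in $S_f\cap S_g$, the events $E_f$ and $E_g$ are independent. Their conditional probabilities lie in $[0,1]$ and are constant on the event that these counts are all zero. Each conditional probability therefore has variance at most $\mu P(S_f\cap S_g)$, which also bounds the covariance of $E_f$ and $E_g$. Hence

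$$\operatorname{Var}Z\le\mu\sum_vP(v)\,\nu(\{f:v\in S_f\})^2.$$

By (4), $\nu(\{f:v\in S_f\})\le\ell^2\cdot2\kappa\theta/\epsilon=\ell^4/(4s)$. This quantity is zero unless $v$ exhibits a rare event, and such states have total probability at most $s\theta$. So $\operatorname{Var}Z\le\ell^9/(8s)$.

By Chebyshev's inequality, $\Pr(Z=0)\le\ell^9/(8\sqrt s)=o(1)$. If $Z>0$ and all events that are not rare are exhibited, there is a witness. ∎

## 5 Estimating counterfactual probabilities

We now show that (3) is almost attained.

**Theorem 5.1.** *There are constants $C$ and $s_0$ and a randomized algorithm with the following property. Suppose that $M$ has size $s\ge s_0$ and that $\psi$ has overlap $\kappa$ in $M$. Given the dag, the ranges of the variables, $\psi$, $\kappa$, and $m$ observations, the algorithm outputs $\hat p$ such that, with probability at least $0.9$,*

$$|\hat p-{\Pr}_M(\psi)|\le C\Big(\frac{\kappa s(\ln\ln s)^2}{m\ln s}+\sqrt{\frac\kappa m}\Big).$$

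*Its running time is polynomial in $m$, $s$, and the length of $\psi$.*

The idea is to simulate the evaluation of $\psi$, copying the value for each needed row from an observation that visits it. Mandel et al. (2016) reuse data in this way in reinforcement learning. With $o(s)$ observations, most simulations may get stuck. We give signed weights to those that finish, so as to imitate a larger data set. This is in the spirit of estimators for the number of unseen species (Good and Toulmin 1956; Efron and Thisted 1976; Orlitsky, Suresh, and Wu 2016). There are two new difficulties: one observation visits many rows, and which rows are needed depends on the data.

### 5.1 Simulating a formula

Let $\mu=m/6$ and $A=\kappa s/\mu$. If $A>\ell$, the claimed error bound exceeds 1, so assume that $A\le\ell$. We use three independent batches, each with a Poisson($\mu$) number of observations. Together they exceed $m$ with probability $o(1)$.

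Let $p_r$ be the probability that an observation visits row $r$. In this section, a row is *common* if it is visited at least $48\ell$ times in the first batch, and *rare* otherwise. By the Chernoff bounds, with probability $1-o(1)$,

$$\mu p_r\ge24\ell\ \text{ for all common }r,\qquad p_r\le\theta:=96\ell/\mu\ \text{ for all rare }r.$$

Fix such a classification, and note that $\kappa s\theta=96A\ell$. For now, we suppose that we can draw independent values from the cpts of the common rows at will. The second batch will eventually supply them.

Let $K=\lceil\ell^2\rceil$. A state *offers* the first $K$ rare rows that it visits, in topological order (or all of them, if there are fewer). Let $p'_r\le\theta$ be the probability that an observation offers the rare row $r$. Whether a state offers a row of $Y$ depends only on the variables that precede $Y$.

A *stream* is a Poisson process of points $(v,t)$. The times $t\ge0$ arrive at a given bounded rate, which may vary with $t$. The states $v$ are independent observations.

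A *run* on a stream evaluates $\psi$ one variable at a time. On reaching $Y$, it does the following.

1. It counts the visits of all the worlds to rare rows, up to and including the rows of $Y$. If the count exceeds $K$, it halts.
2. It *requests* each needed row of $Y$ once. A request for a common row is answered by a fresh draw. A request for a rare row is *served* by the earliest point whose state offers that row, and the answer is the value of $Y$ in that state. If there is no such point, the run halts.

One point may serve several requests.

**Lemma 5.2.** *A run on any stream can be coupled with a random ccce $f$ so that every answer for a row $r$ equals $f(r)$. A row $r$ is requested with probability at most $\kappa p_r$, and with probability at most $\kappa p'_r$ if it is rare. The run halts at step 1 with probability at most $96A/\ell$.*

**Proof:** Define $f$ on the answered rows by the answers, and on all other rows by fresh draws. Fix a variable $Y$. Condition on all arrival times, on the values that the variables preceding $Y$ have at all points, and on the values of $f$ on the rows of these variables.

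This determines which rows of $Y$ are requested and which points serve them. Different rows of $Y$ are served by different points. The values of $Y$ at these points are conditionally independent, with the distributions given by the cpt. By induction on $Y$, $f$ is a random ccce.

A requested row is visited by some world of $f$. If the row is rare, then by step 1 that world offers it. So the bounds on requests follow from (1). Also by (1), the worlds of $f$ make at most $\kappa s\theta$ visits to rare rows in expectation. Markov's inequality gives the last claim. ∎

Let $T_r$ be the time of the first point that offers $r$. At rate 1, its mean is $1/p'_r$. If $T_r$ were independent of whether $r$ is requested, the total waiting time would have mean at most $\kappa s$. But earlier answers may steer the run toward rows that the stream happens to miss. The next lemma limits this effect.

**Lemma 5.3.** *For a run on a stream of rate 1 on $[0,\infty)$, and $0<H\le\mu\ell$,*

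$$\mathbb E\sum_{r\text{ rare and requested}}\min(T_r,H)\le6\kappa s\ln\ell.$$

**Proof:** Rare rows with $p'_r=0$ are almost surely not requested, and all other requests are almost surely answered. Let $u_r$ be the probability that some point that serves a request offers $r$. Each point offers at most $K$ rows, so Lemma 5.2 gives $\sum_ru_r\le K\kappa s\theta$.

Fix $r$ and $t$. Split the stream into two independent parts. Let $\Pi''$ consist of the points up to time $t$ that offer $r$, and let $\Pi'$ consist of the rest. Let $G$ be the event that the run on $\Pi'$, with the same draws for common rows, requests $r$. Since $T_r>t$ exactly when $\Pi''$ is empty,

$$\Pr(r\text{ is requested and }T_r>t)=e^{-p'_rt}\Pr(G).$$

The run on the full stream agrees with the run on $\Pi'$ until a point of $\Pi''$ serves a request. So if $G$ holds, the full run either uses a point of $\Pi''$ or requests $r$ itself. In both cases it uses a point that offers $r$. Thus $\Pr(G)\le u_r$, and

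$$\Pr(r\text{ is requested and }T_r>t)\le\min\big(\kappa p'_r,\ u_re^{-p'_rt}\big).$$

Integrate over $t\in[0,H]$, using the first bound for $t\le5(\ln\ell)/p'_r$ and the second bound afterward. The result is at most $5\kappa\ln\ell+u_rH\ell^{-5}$. Now sum over $r$, noting that $K\theta H=O(\ell^4)$. ∎

### 5.2 Imitating a faster stream

Multiplying the rate of a stream by $t$ changes the likelihood of a run from $e^{-x}$ to $t^je^{-tx}$, for quantities $j$ and $x$ that we define below. The next lemma imitates this change by a weight. Its error is bounded by a mixture of likelihoods, which will allow us to sum the error over all runs.

**Lemma 5.4.** *For each integer $t\ge4$, there is a probability measure $\pi_t$ on $(0,\infty)$ with the following property. For all integers $j\ge0$ and $d\ge1$, there is a real function $\Phi=\Phi_{t,j,d}$ on the nonnegative integers with $|\Phi|\le10^{t(j+d)}$ such that, for all $x\ge0$ and $N\sim\mathrm{Poisson}(x)$,*

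$$\big|e^{-x}\,\mathbb E\Phi(N)-t^je^{-tx}\big|\le e^{-2d}\int u^je^{-ux}\,d\pi_t(u).$$

**Proof:** Let $\rho=(t-2)/(t+2)\le e^{-4/t}$ and $D=t(j+d)$. For complex $\zeta$ with $|\zeta|<1$, define

$$z(\zeta)=2\,\frac{1+\zeta}{1-\zeta},\qquad c(\zeta)=\Big(\frac{2(1-\rho^2)}{(1-\zeta)^2}\Big)^j,\qquad g(\zeta)=c(\zeta)e^{-xz(\zeta)}.$$

Then $g(\rho)=t^je^{-tx}$.

For a function $F(\zeta)=\sum_kF_k\zeta^k$ analytic in the unit disk, let $\Lambda F=\sum_{k<D}(\rho^k-\rho^D)F_k$. Define

$$\Phi(N)=\Lambda\big(c\cdot(2-z)^N\big).$$

On the circle $|\zeta|=1/5$, we have $|2-z|=|4\zeta/(1-\zeta)|\le1$ and $|c|\le4^j$. Cauchy's estimates give $|\Phi|\le4^j5^D\le10^D$. On this circle we may exchange expectation and integration. Since $\mathbb E(2-z)^N=e^{x(1-z)}$, it follows that $e^{-x}\,\mathbb E\Phi(N)=\Lambda g$.

The Poisson kernel $Q(\alpha)=\frac1{2\pi}\sum_{k\in\mathbb Z}\rho^{|k|/2}e^{ik\alpha}$ is a probability density on $[0,2\pi]$. Integrating term by term shows that

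$$\rho^{D/2}\int_0^{2\pi}g(\sqrt\rho\,e^{i\alpha})\,e^{-iD\alpha}\,Q(\alpha)\,d\alpha=\sum_kg_k\,\rho^{\max(k,D)}=g(\rho)-\Lambda g.$$

On the circle $|\zeta|=\sqrt\rho$, put $u=\operatorname{Re}z=2(1-\rho)/|1-\zeta|^2>0$. There, $|g|=(1+\rho)^ju^je^{-ux}$. Let $\pi_t$ be the distribution of $u$ when $\alpha$ has density $Q$. It depends only on $t$. The result follows, since $\rho^{D/2}(1+\rho)^j\le e^{-2(j+d)}2^j\le e^{-2d}$. ∎

The values of $\Phi$ are rational, vanish for $N\ge D$, and can be computed in time polynomial in $D$.

### 5.3 Weighting a run

Let $h$ be the largest integer with $2^h\le\ell/200$, and let $w=\mu/(2h+2)$. Call the time interval $[i-1,i)$ *phase $i$*, for $i=1,\dots,h$. For a vector $z=(z_2,\dots,z_h)$ of positive numbers, a *$z$-stream* has rate $4w$ in phase 1, rate $z_iw$ in phase $i\ge2$, and no later points.

By splitting the third batch at random and assigning random times, we obtain two independent streams. The *main stream* is a $z$-stream with all $z_i=1$. The *auxiliary stream* has rate $w$ in phases $2,\dots,h$, and no other points.

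We want to imitate the *fast stream*, the $z$-stream with $z_i=2^i$. After rescaling time, this is a stream of rate 1 cut off at $H=2^{h+1}w\le\mu\ell$. Its phase $i\ge2$ becomes the interval $[2^iw,2^{i+1}w)$.

The *record* of a run consists of the values drawn for common rows and the points that served requests. It determines the run. It also determines the *explored region*: the set of pairs $(v,t)$ such that $v$ offers a requested rare row that was served at a time later than $t$, or was not served at all.

A run produces a given feasible record exactly when the draws are as listed, the listed points are present, and the explored region contains no point. For a Poisson process with intensity measure $\lambda$, the probability of points at $dy_1,\dots,dy_j$ and no other points in a region $Z$ determined by them is

$$e^{-\lambda(Z)}\lambda(dy_1)\cdots\lambda(dy_j).\tag{5}$$

This is an instance of the multivariate Mecke formula (Last and Penrose 2017, Chapter 4).

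Let $j_i$ be the number of listed points in phase $i$. Let $x_i$ be the measure of the explored region within phase $i$, with respect to $wP(v)\,dt$. By (5), the record of a run on a $z$-stream has density

$$\prod_{i=2}^hz_i^{j_i}e^{-z_ix_i}\tag{6}$$

with respect to a measure $\sigma$ that does not depend on $z$.

A record is *accepted* if the run finishes, finds $\psi$ true, requests at least one rare row, and satisfies

$$\sum_{i=2}^h2^ij_i\le2^h.\tag{7}$$

Consider a run on the main stream. If its record is not accepted, its *score* is $S=0$. Otherwise, let $i^*$ be the last phase that contains a listed point. Let $N_i$ be the number of points of the auxiliary stream in the explored region within phase $i$. The score is then

$$S=\prod_{i=2}^{i^*}\Phi_{2^i,\,j_i,\,h-i+1}(N_i).$$

By (7), $\sum_i2^i(j_i+h-i+1)\le5\cdot2^h$. Hence

$$|S|\le10^{5\cdot2^h}\le s^{1/16}.\tag{8}$$

Write $\Pr_M(\psi)=p_{\rm com}+p_{\rm rare}$. Here $p_{\rm rare}$ is the probability that a random ccce satisfies $\psi$ and needs at least one rare row.

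**Lemma 5.5.** $|\mathbb ES-p_{\rm rare}|=O(A(\ln\ell)^2/\ell)$.

**Proof:** Let $\Delta=6\kappa s(\ln\ell)/(2^hw)$. Since $2^h=\Theta(\ell)$ and $w=\Theta(\mu/\ln\ell)$, we have $\Delta=O(A(\ln\ell)^2/\ell)$. Let $p^*$ be the probability that a run on the fast stream is accepted. We compare both $p_{\rm rare}$ and $\mathbb ES$ with $p^*$.

Extend the rescaled fast stream to $[0,\infty)$, and couple the run on it with a ccce as in Lemma 5.2. By Lemma 5.3 and Markov's inequality, except with probability $\Delta$, the sum of $\min(T_r,H)$ over the requested rare rows is at most $2^hw$. In that case, every request for a rare row is served before time $H$. Moreover, (7) holds, since each listed point in phase $i\ge2$ contributes at least $2^iw$ to the sum. Allowing also for a halt at step 1, we get

$$|p^*-p_{\rm rare}|\le\Delta+96A/\ell.$$

Now fix an accepted record. For $2\le i\le h$, let

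$$a_i=2^{ij_i}e^{-2^ix_i},\qquad b_i=\int u^{j_i}e^{-ux_i}\,d\pi_{2^i}(u),\qquad\delta_i=e^{-2(h-i+1)}.$$

Given the record, the $N_i$ are independent Poisson variables with means $x_i$. For $i\le i^*$, let $\hat a_i=e^{-x_i}\,\mathbb E\,\Phi_{2^i,j_i,h-i+1}(N_i)$. Lemma 5.4 gives $|\hat a_i-a_i|\le\delta_ib_i$. For $i>i^*$, we have $j_i=x_i=0$, and we put $\hat a_i=a_i=1$.

By (6), $\mathbb ES=\int\prod_i\hat a_i\,d\sigma$ and $p^*=\int\prod_ia_i\,d\sigma$, where the integrals are over accepted records. Telescoping gives

$$\Big|\prod_i\hat a_i-\prod_ia_i\Big|\le\sum_{i=2}^h\mathbf 1[i\le i^*]\ \delta_i\Big(\prod_{k<i}a_k\Big)\,b_i\,\prod_{k>i}(a_k+\delta_kb_k).\tag{9}$$

Consider the product that follows $\delta_i$ in the $i$th term. After division by $\prod_{k>i}(1+\delta_k)\le2$, it is a mixture of densities of the form (6). In each of them, $z_k=2^k$ for all $k<i$.

For any such stream, $i\le i^*$ implies that some requested row is not offered before phase $i$. The run does not use later phases until it first makes such a request. So this event has the same probability as it does for the fast stream. By Lemma 5.3 and Markov's inequality, that probability is at most $6\kappa s(\ln\ell)/(2^iw)=2^{h-i}\Delta$.

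Integrating (9), we conclude that

$$|\mathbb ES-p^*|\le2\Delta\sum_{i=2}^h2^{h-i}e^{-2(h-i+1)}\le\Delta.\qquad∎$$

### 5.4 Combining the runs

**Proof of Theorem 5.1:** Let $R=\lfloor\mu/(8\kappa)\rfloor$ and $R'=\lceil s^{1/4}/A\rceil$. Since $A\le\ell$ and $s$ is large, $R'\le2s^{1/4}/A\le R$. The estimate $\hat p$ is the sum of two averages.

- The first is over $R$ evaluations of $\psi$ that use only draws for common rows. Such an evaluation stops if it needs a rare row. It returns 1 if it finishes and finds $\psi$ true, and 0 otherwise. Its mean is $p_{\rm com}$.
- The second is the average score of $R'$ runs. They all use the same main and auxiliary streams, but each has its own draws for common rows.

*Independent runs.* Suppose first that each run has its own pair of streams. The first average has standard deviation at most $R^{-1/2}=O(\sqrt{\kappa/m})$. A score is nonzero only if a rare row is requested, which has probability at most $\kappa s\theta$. By (8), the second average therefore has variance at most

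$$\frac{s^{1/8}\cdot96A\ell}{R'}\le96\ell A^2s^{-1/8}\le(A/\ell)^2.$$

Chebyshev's inequality and Lemma 5.5 give the claimed error bound with probability at least $0.95$.

*Sharing the streams.* Add to each record the auxiliary points that lie in its explored region, so that the record determines the score. Call a tuple of $R'$ records *separated* if no point listed in one record offers a row requested in another. In a separated tuple, the lists of points are disjoint, and no point of one record lies in the explored region of another.

We use (5) to compare the densities of a separated tuple under shared and under independent streams. The factors for the listed points and the draws are the same. With shared streams, the exponent involves the measure of the union of the explored regions. With independent streams, it involves the sum of their measures. So the density is at least as large with shared streams. The total variation distance between the two distributions is therefore at most the probability that independent records are not separated.

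A run makes at most $\kappa s\theta$ rare requests in expectation. Each accounts for at most one main point and, in expectation, at most $\mu\theta$ auxiliary points. Each point offers at most $K$ rows. An independent run requests each of these with probability at most $\kappa\theta$. The distance is thus at most

$$R'^2\cdot(1+\mu\theta)\,\kappa s\theta\cdot K\kappa\theta=O(\ell^5s^{-1/2})=o(1).$$

*Supplying the common rows.* Extend the second batch to an infinite sequence of observations. For each common row $(Y,u)$, list the values of $Y$ in the successive observations that visit it. Conditioning on the variables that precede $Y$, as in Lemma 5.2, shows that all entries of all the lists are independent, with the distributions given by the cpts. So answering each request with the first unused entry of the appropriate list is the same as using fresh draws.

The algorithm does this, and gives up if it needs an entry that lies beyond the second batch. That batch supplies more than $\mu p_r/2$ entries for row $r$, except with probability $e^{-\mu p_r/8}\le s^{-3}$.

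With independent streams, the number of requests for $r$ is a sum of independent indicators, with mean at most $(R+R')\kappa p_r\le\mu p_r/4$. It is less than $\mu p_r/2$, except with probability $e^{-\mu p_r/12}\le s^{-2}$. The numbers of requests are determined by the records and the $R$ evaluations. Taking a union bound over rows, and then passing to shared streams, we see that the algorithm gives up with probability $o(1)$.

Thus the error bound holds with probability $0.95-o(1)\ge0.9$. There are at most $m$ runs and evaluations in all, and each takes polynomial time. ∎
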